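# WAVELET NEURAL NETWORKS OF FIXED SIZE UNDER CENSORING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a wavelet neural network must grow in order to estimate a regression function from twice-censored data. In each dimension $d\ge2$, we show that an orthonormal scaling function with four filter coefficients is an inner function for Kolmogorov's superposition theorem. With this wavelet and a specially constructed bounded Lipschitz activation, one neuron at a fixed resolution is strongly consistent for every absolutely continuous design, provided the observation probability is bounded below and consistently estimated. Only the inner weights grow. For bounded design densities, the neuron attains the minimax Besov rate, up to the error of the censoring weights. Multiwavelets with the superposition property exist for every Hölder exponent below one and any number of vanishing moments. In contrast, absolutely continuous compactly supported wavelets admit no universal network of fixed width and resolution with bounded outer weights, whatever the bounded continuous activation.

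**Keywords.** Wavelet neural networks, nonparametric regression, double censoring, Kolmogorov superposition, refinable functions, Besov spaces

**2020 Mathematics Subject Classification.** Primary 62G08, 26B40; Secondary 42C40, 62N01

## 1. Introduction

A nonparametric estimator of a regression function $q$ is usually fitted in a family whose dimension increases with the sample size. When responses may be censored from both sides, the uncensored observations are weighted by the inverse of their estimated probability of being observed.

Patilea and Rolin [17] introduced the product-limit estimators that supply these weights. Kebabi, Laroussi, and Messaci [13] used them in least squares regression, and Idiou, Bourezaz, and Laroussi [11] treated neural networks. Douas and Kharfouchi [7] proposed a wavelet neural network (WNN), in which $M$ neurons act on the wavelet features of level $J$. They allow any bounded Lipschitz activation and bound the squared bias by a multiple of $2^{-2Js}+M^{-2\alpha}$, where $s$ is the smoothness of $q$ and $\alpha>0$ is a network approximation exponent. Their consistency theorem therefore requires $M\to\infty$ and $J\to\infty$.

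The present paper shows that both requirements can be removed for suitable orthonormal wavelets. The contributions are the following.

1. For each $d\ge2$, an explicit orthonormal scaling function with four coefficients is a Kolmogorov inner function. Multiwavelets of any Hölder exponent below one and any order can contain all the inner functions at level zero (Theorem 4.1).
2. With these wavelets and a specially constructed activation, one neuron at a fixed level has approximation error of exact order $(\log B)^{-s/d}$ on Besov balls, for every $s>0$. Here $B$ bounds the inner weights. Under the censoring assumptions of Section 3, this gives strong consistency for absolutely continuous designs. With the multiwavelets, $2d+1$ neurons suffice for all designs (Theorem 4.2).
3. For absolutely continuous compactly supported wavelets, networks with fixed width, level, and outer weight bound stay at distance at least $1/8$ from some smooth regression function (Theorem 4.3).

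Kolmogorov [14] represented every continuous function on a cube by $2d+1$ superpositions, and this number is minimal [21]. Sprecher [20] used translates of one inner function, built for the purpose; see also Braun and Griebel [2]. Schmidt-Hieber [19] used a single superposition with a discontinuous inner function. Inner functions cannot be $C^1$, by Vitushkin and Henkin [23], but they can be Lipschitz, by Fridman [8]. Our results show that this boundary moves for compactly supported wavelets: every Hölder exponent below one is possible, and Lipschitz continuity is not. To our knowledge, neither statement was known.

The idea of storing outer functions in one activation is due to Maiorov and Pinkus [16]. Guliyev and Ismailov [9] obtained a universal single neuron for $d=1$. On raw inputs with $d\ge2$, no single hidden layer of fixed width is universal, and Cheng, Wang, and Wang [3] determined the minimal number of neurons for deeper networks. Li, Shen, Yang, and Zhang [15] studied the exchange of network size for parameter magnitude in minimax regression. In a WNN the first stage is a fixed wavelet basis, so the question is which such bases permit this exchange.

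Section 2 defines the model and the estimator, and Section 3 lists the assumptions. Section 4 contains the theorems and their proofs. Section 5 illustrates their scope, and Section 6 gives open questions.

## 2. Model, WNN Class, and Estimator

Throughout, $d\ge2$ and $I=[0,1]$. The measure $|E|$ and the norms $\|\cdot\|_p$ refer to Lebesgue measure. Positive constants $c,C$ may change from line to line.

**2.1. Regression model and double censoring.** Let $X\in I^d$ have law $\mu$, let $0\le Y\le1$, and put $q(x)=\mathbb E[Y\mid X=x]$. We observe $n$ independent copies of $(X,Z,A)$. Here $Z=\max(\min(Y,R),L)$, and the censoring indicator $A$ equals $0$ exactly when $L<Y<R$. Write $p=S_RF_L$, where $S_R$ is the survival function of $R$ and $F_L$ is the distribution function of $L$.

For $s,Q>0$, let $\mathcal B^s(Q)$ consist of the functions $q:I^d\to[0,1]$ such that $q-\frac12$ has an extension of norm at most $Q$ in $B^s_{2,\infty}(\mathbb R^d)$.

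**2.2. Wavelet feature map.** A *wavelet system* is a dyadic multiresolution analysis $(U_j)$ of $L^2(\mathbb R)$ in which the integer translates of finitely many continuous, compactly supported scaling functions form an orthonormal basis of $U_0$. With several scaling functions, it is a *multiwavelet system*. It has *order* $\nu$ if each polynomial of degree below $\nu$ agrees on every bounded interval with an element of $U_0$. This corresponds to $\nu$ vanishing moments.

The vector $\Phi_J(x)$ lists the values at $x$ of the tensor-product scaling functions of level $J$ that do not vanish identically on $I^d$. Their span on $I^d$ is $V_J$. Using the wavelet basis of the same space changes only constants at fixed $J$. We read the features of [7] as such point evaluations, as its projection argument requires.

For $0<t<1$, the classical four-coefficient scaling function $\phi=\phi_t$ [4, 5] is defined by $\int\phi=1$ and

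$$\phi(x)=\sum_{k=0}^3h_k\phi(2x-k),\qquad (h_0,h_1,h_2,h_3)=\frac{\big(t(1+t),\,1+t,\,1-t,\,-t(1-t)\big)}{1+t^2}.\tag{2.1}$$

The value $t=1/\sqrt3$ gives Daubechies' scaling function. We use $t$ close to $1$.

**2.3. WNN function class.** For an activation $\sigma$, let $\mathcal H(M,J,K,B)$ consist of the functions

$$\sum_{m=1}^Ma_m\sigma\big(w_m^\top\Phi_J(x)+b_m\big)+c,\qquad |a_m|,|b_m|,|c|\le K,\quad\|w_m\|_1\le B.$$

This is the class of [7], where $K$ is denoted $L_n$.

**2.4. WNN estimator.** Let $\widehat p_n$ estimate $p$, for instance by the product-limit estimators of [17]. Put

$$W_i=\frac{\mathbf 1_{\{A_i=0\}}}{p(Z_i)},\qquad \widehat W_i=\frac{\mathbf 1_{\{A_i=0\}}}{\widehat p_n(Z_i)},\qquad \varepsilon_n^2=\frac1n\sum_{i=1}^n(\widehat W_i-W_i)^2.$$

A fraction with zero denominator is set to zero. As in [7], $\tilde q_n$ minimizes $\sum_i\widehat W_i(g(X_i)-Z_i)^2$ over $g\in\mathcal H(M,J,K,B_n)$, and $q_n^*=\max(0,\min(\tilde q_n,K))$.

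## 3. Assumptions

**Assumption 1.** $L$, $R$, and $(X,Y)$ are independent, and $F_L,S_R$ are continuous.

**Assumption 2.** $p(Y)\ge p_0$ almost surely, for some $p_0>0$.

**Assumption 3.** $\varepsilon_n\to0$ almost surely.

**Assumption 4.** $M$, $J$, and $K\ge1$ are fixed, while $B_n\to\infty$ and $(\log B_n)/n\to0$.

*Remark 3.1.* The proof in [7] also uses a positive lower bound on $p$. We assume it directly, since it does not follow from the support conditions given there. Under Assumption 2, Assumption 3 holds if $\widehat p_n\to p$ almost surely, uniformly on the support of $Y$. This is the property of the product-limit estimators used in [7]. If the censoring laws are known, one may take $\varepsilon_n=0$.

## 4. Main Theorems and Proofs

Put $r=\lceil\log_2(2d+1)\rceil$.

**Theorem 4.1.**

(i) *Let $0<1-t\le2^{-6r(d+1)-2}$. Then $\phi_t$ generates a wavelet system. For almost every $\lambda\in\mathbb R^d$, every $q\in C(I^d)$ has a representation*

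$$q(x)=\sum_{m=0}^{2d}g_m\left(\sum_{i=1}^d\lambda_i\,\phi_t\Big(\frac{x_i}2+\frac m{4d+2}\Big)\right)$$

*with continuous $g_m$, and the function $\sum_i\lambda_i\phi_t(x_i)\in V_0$ is injective outside a null subset of $I^d$.*

(ii) *For every $0<\gamma<1$ and $\nu\ge1$, there are a multiwavelet system of order $\nu$ with $\gamma$-Hölder scaling functions, and $f_0,\dots,f_{2d}\in V_0$, such that every $q\in C(I^d)$ equals $\sum_mg_m\circ f_m$ with continuous $g_m$.*

*In both cases one can take $\|g_m\|_\infty\le2\|q\|_\infty$.*

**Theorem 4.2.** *For each system constructed in Theorem 4.1, there is a $1$-Lipschitz activation $\sigma:\mathbb R\to[-1,1]$ with the following properties at every fixed level $J\ge0$.*

(i) Approximation by one neuron: *For all $s,Q>0$, as $B\to\infty$,*

$$\sup_{q\in\mathcal B^s(Q)}\ \inf_{g\in\mathcal H(1,J,1,B)}\|g-q\|_2\asymp(\log B)^{-s/d}.\tag{4.1}$$

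*The lower bound holds for every wavelet system, every bounded Lipschitz activation, and all fixed $M,J,K$.*

(ii) Estimation by one neuron: *Let $M=K=1$ and let Assumptions 1–4 hold. If $\mu$ is absolutely continuous, then $\|q_n^*-q\|^2_{L^2(\mu)}\to0$ almost surely and in mean, for every $q$. If $\mu$ has a bounded density, $q\in\mathcal B^s(Q)$, and $\log B_n\asymp n^{d/(2s+d)}$, then almost surely, for all large $n$,*

$$\|q_n^*-q\|^2_{L^2(\mu)}\le C\big(n^{-2s/(2s+d)}+\varepsilon_n^2\big).\tag{4.2}$$

(iii) Arbitrary design: *For the multiwavelet systems, let $M=2d+1$ and $K=2$. Under Assumptions 1–4, $\|q_n^*-q\|^2_{L^2(\mu)}\to0$ almost surely and in mean, for every $\mu$ and $q$.*

**Theorem 4.3.** *Consider a wavelet system with absolutely continuous scaling functions.*

(i) *For all $M,J,K$, there is a smooth $q:I^d\to[\frac14,\frac34]$ such that*

$$\Big\|q-c-\sum_{m=1}^Mg_m\circ f_m\Big\|_2\ge\frac18\tag{4.3}$$

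*for all $c\in\mathbb R$, $f_m\in V_J$, and continuous $g_m$ with $|g_m|\le K$. Consequently, no finite family in $V_J$ has the representation property of Theorem 4.1(ii). Under uniform design, no bounded continuous activation makes $q_n^*$ consistent for all smooth $q$ with $M,J,K$ fixed.*

(ii) *Suppose that $M=1$, or that $M$ is fixed and the scaling functions are piecewise polynomial with finitely many dyadic knots. Then*

$$\sup_{q\in\mathcal B^s(Q)}\ \inf_{g\in\mathcal H(M,J,K,B)}\|g-q\|_2\ge c\,2^{-Js},$$

*with $c>0$ independent of $J,K,B$ and of the continuous activation.*

### 4.1. Proof of Theorem 4.1

Let $\delta_j=2^{-(2d+2)j}$. We call continuous functions $u_0,\dots,u_{2d}:I\to[0,2]$ an *inner family* if there are Borel sets $G_{m,j}\subset I$ and constants $C,\theta>0$ such that, for all $m$ and all large $j$:

- **(a)** $|x-y|\le C|u_m(x)-u_m(y)|^\theta$ for $x,y\in I$;
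- **(b)** $u_m(G_{m,j})$ is covered by $2^j$ intervals of length $C\delta_j$;
- **(c)** each $x\in I$ lies outside $G_{m,j}$ for at most one $m$;
- **(d)** $|I\setminus G_{0,j}|\le C2^{-\theta j}$.

We first show that these properties suffice. The choice of $\lambda$ is a random projection argument of the kind used in embedding theorems [1]. The final iteration is the classical one [12, 14].

**Lemma 4.4.** *Let $(u_m)$ be an inner family and put $f_m(x)=\sum_i\lambda_iu_m(x_i)$. For almost every $\lambda$, there are $C,j_0$ with the following property. If $P:I^d\to[-1,1]$ is $\Lambda$-Lipschitz for the maximum norm and $j\ge j_0$, there are $(\Lambda/\delta_j)$-Lipschitz functions $g_m:\mathbb R\to[-1,1]$ with*

$$|P-g_m\circ f_m|\le C\Lambda2^{-\theta j}\quad\text{on }G_{m,j}^d.\tag{4.4}$$

*Moreover, $f_0$ is injective outside a null set, and every $q\in C(I^d)$ equals $\sum_mg_m\circ f_m$ for some continuous $g_m$ with $\|g_m\|_\infty\le2\|q\|_\infty$.*

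*Proof.* It suffices to consider $\lambda\in[-T,T]^d$ for fixed $T$. By (b), for $x,y\in G_{m,j}^d$, the vector $(u_m(x_i)-u_m(y_i))_i$ is within $C\delta_j$ of one of $2^{2dj}$ fixed vectors $v$.

If $\|v\|_\infty\ge2^{-j}$, the set of $\lambda$ with $|\lambda\cdot v|\le(1+dTC)\delta_j$ has measure $O(2^j\delta_j)$. The union over these $v$ and over $m$ has measure $O(2^{-j})$. By the Borel–Cantelli lemma, almost every $\lambda$ avoids it for all large $j$.

Fix such $\lambda$ and $j$. If the vector attached to $(x,y)$ has $\|v\|_\infty\ge2^{-j}$, then $|f_m(x)-f_m(y)|\ge\delta_j$. Otherwise (a) gives $\|x-y\|_\infty\le C2^{-\theta j}$. In both cases,

$$\|x-y\|_\infty\le C2^{-\theta j}+\delta_j^{-1}|f_m(x)-f_m(y)|,\qquad x,y\in G_{m,j}^d.\tag{4.5}$$

Hence (4.4) holds for

$$g_m(z)=\min\Big\{1,\ \inf_{y\in G_{m,j}^d}\big(P(y)+\Lambda\delta_j^{-1}|z-f_m(y)|\big)\Big\}.$$

By (d), almost every point belongs to $G_{0,j}^d$ for all large $j$. By (4.5), $f_0$ is injective on the set of these points.

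By (c), a point $x\in I^d$ lies outside $G_{m,j}^d$ for $k\le d$ indices $m$. Applying (4.4) to the other $2d+1-k$ indices gives

$$\Big|P(x)-\frac1{d+1}\sum_mg_m(f_m(x))\Big|\le\frac{d-k}{d+1}+\frac k{d+1}+C\Lambda2^{-\theta j}.$$

Lipschitz functions are dense in the unit ball of $C(I^d)$. So each continuous $q$ is within $\frac{2d+1}{2d+2}\|q\|_\infty$ of a superposition whose outer functions are bounded by $\|q\|_\infty/(d+1)$. Apply this repeatedly to the remainder. The series of outer functions converge uniformly, and their sums are bounded by $2\|q\|_\infty$. □

We next study (2.1) by the usual matrix method [4, 5]. Continuity and orthonormality are known, and are included for completeness. What we need is that each binary digit $1$ sharply reduces the increment of $\phi$.

**Lemma 4.5.** *Let $\frac45\le t<1$ and $\rho=(1-t^2)/(1+t^2)$. Then $\phi$ generates a wavelet system of order one, and $0\le\phi\le2$ on $I$. On a dyadic subinterval of $I$ of length $2^{-j}$ whose $j$ binary digits include exactly $\ell$ ones, its increment $\Delta$ satisfies*

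$$(\rho/3)^j\le\Delta\le2h_0^{\,j-\ell}(2\rho)^\ell.\tag{4.6}$$

*Proof.* Set $\phi(1)=(1+t)/(2t)$, $\phi(2)=-(1-t)/(2t)$, and $\phi=0$ at the other integers. These values satisfy (2.1), which then defines $\phi$ on the dyadic rationals. This function vanishes outside $(0,3)$. Since $h_0+h_2=h_1+h_3=1$, induction gives $\sum_k\phi(x+k)=1$.

For dyadic $x\in I$, let $\Psi(x)=(\phi(x),\phi(x+2))^\top$. Substituting $\phi(x+1)=1-\phi(x)-\phi(x+2)$ in (2.1) shows that $\Psi((x+\omega)/2)-T_\omega\Psi(x)$ is constant for $\omega=0,1$, where

$$T_0=\begin{pmatrix}h_0&0\\-h_3&\rho\end{pmatrix},\qquad T_1=\begin{pmatrix}\rho&-h_0\\0&h_3\end{pmatrix}.$$

The increment of $\Psi$ on the interval with digits $\omega_1,\dots,\omega_j$ is therefore $T_{\omega_1}\cdots T_{\omega_j}(\Psi(1)-\Psi(0))$.

Put $\eta=(1-t)/t\le\frac14$, $\kappa=t/(1+t)<\frac12$, and $v(z)=(1,\eta z)^\top$. We have $\Psi(1)-\Psi(0)=\phi(1)v(\kappa)$. From $\rho=h_0\eta$ and $h_3=-\rho\kappa$, we obtain

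$$T_0v(z)=h_0\,v(\kappa+\eta z),\qquad T_1v(z)=\rho(1-z)\,v\Big(\frac{-\kappa z}{1-z}\Big).$$

Both maps of $z$ send $[-1,\frac23]$ into itself, and $\frac13\le1-z\le2$ there. Since $1\le\phi(1)\le2$, this proves (4.6).

As $h_0<1$ and $2\rho<1$, the first coordinate of $\Psi$ extends to a continuous increasing function from $I$ onto $[0,\phi(1)]$. The increments of the second coordinate are at most $\eta$ times as large in absolute value. Thus $\phi$ extends continuously to $\mathbb R$, and $\int\phi=1$.

Finally, the numbers $\alpha_l=\int\phi(x)\phi(x-l)\,dx$ are even in $l$, vanish for $|l|\ge3$, and sum to $1$. They satisfy $\alpha_l=\frac12\sum_{k,k'}h_kh_{k'}\alpha_{2l+k'-k}$. Using $\sum h_k^2=2$, $h_0h_2+h_1h_3=0$, and $(h_0+h_2)(h_1+h_3)=1$, we find

$$\alpha_2=\tfrac12h_0h_3\alpha_1,\qquad\alpha_1=\alpha_2+\tfrac12\alpha_1.$$

Since $h_0h_3<0$, both numbers vanish. So the translates are orthonormal, and $\phi$ generates a multiresolution analysis [5, Ch. 5]. □

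*Proof of Theorem 4.1(i).* Put $y_m(x)=x/2+m/(4d+2)\in[0,1)$ and $u_m=\phi\circ y_m$. Let $G_{m,j}$ be the set of $x$ for which the first $j$ binary digits of $y_m(x)$ include at least $j/(3r)$ ones. Dyadic rationals are given their terminating expansions.

Every subinterval of $I$ contains a dyadic interval of at least a quarter of its length. So the lower bound in (4.6) gives (a). Since $2\rho\le4(1-t)\le2^{-6r(d+1)}$, the upper bound gives (b). Hoeffding's inequality gives (d).

For (c), let $m\ne m'$ and $i\ge1$. Because $2d+1$ is odd,

$$2^i\big(y_m(x)-y_{m'}(x)\big)=\frac{2^{i-1}(m-m')}{2d+1}$$

is at distance at least $1/(2d+1)\ge2^{-r}$ from the integers. Hence the digits in positions $i+1,\dots,i+r$ cannot all vanish for both $y_m(x)$ and $y_{m'}(x)$. Together, these two numbers have at least $\lfloor(j-1)/r\rfloor$ ones among their first $j$ digits. For large $j$ this is at least $2j/(3r)$, so $x\in G_{m,j}\cup G_{m',j}$.

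Lemma 4.4 now applies. By (2.1), $u_0=h_0\phi$ on $I$. Thus $f_0=h_0\sum_i\lambda_i\phi(x_i)\in V_0$, which gives the injectivity statement. □

*Proof of Theorem 4.1(ii).* We use singular functions of Salem's type [18]. Choose an integer $k$ with $1-r/k\ge\gamma$, and put $b=2^k$ and $\epsilon=b^{-4d-4}$. Choose disjoint sets $D_0,\dots,D_{2d}\subset\{0,\dots,b-1\}$ of size $2^{k-r}$.

Let $u_m$ be the distribution function of a number in $I$ with independent base-$b$ digits. Each digit outside $D_m$ has probability $\epsilon$, and the digits in $D_m$ share the remaining mass equally. On a $b$-adic interval of length $b^{-i}$, the increment of $u_m$ lies in $[\epsilon^i,b^{-\gamma i}]$. Thus $u_m$ is $\gamma$-Hölder and satisfies (a).

Let $G_{m,j}$ consist of the points with at most half of their first $i=\lfloor j/k\rfloor$ digits in $D_m$. All digits of the point $1$ are taken to be $b-1$. This set is covered by at most $2^j$ intervals on which the increment is at most $\epsilon^{i/2}\le C\delta_j$, so (b) holds. Disjointness of the $D_m$ gives (c), and Hoeffding's inequality gives (d).

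It remains to place this inner family in a wavelet system. Let $\mathcal W\subset C(I)$ be spanned by the polynomials of degree below $\max(\nu,2)$ and the functions

$$u_m\big(2^{-l}(x+i)\big),\qquad0\le m\le2d,\quad0\le l<k,\quad0\le i<2^l.$$

Each $u_m((x+i)/b)$, $0\le i<b$, is an affine function of $u_m(x)$. Hence $\mathcal W$ is invariant under the substitutions $x\mapsto x/2$ and $x\mapsto(x+1)/2$.

Let $S_0$ consist of the continuous $u\in L^2(\mathbb R)$ with $u(\cdot+i)|_I\in\mathcal W$ for all integers $i$, and let $S_j$ be its dyadic dilates. These spaces are nested. Take the hat function together with a basis of $\{u\in\mathcal W:u(0)=u(1)=0\}$, extended by zero. By equivalence of norms on $\mathcal W$, their integer translates form a Riesz basis of $S_0$. The union of the $S_j$ is dense because it contains the dyadic linear splines. The intersection is trivial because $\|u\|_\infty\le C2^{j/2}\|u\|_2$ on $S_j$.

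We now use the theorem of Donovan, Geronimo, and Hardin [6]: *if a multiresolution analysis $(S_j)$ is generated by finitely many compactly supported functions, there is another one, $(U_j)$, with finitely many compactly supported orthonormal generators, such that $S_{j_1}\subset U_0\subset S_{j_2}$ for some $0\le j_1<j_2$.*

The second inclusion makes the generators $\gamma$-Hölder. The first gives order $\nu$ and $\sum_i\lambda_iu_m(x_i)\in V_0$. Lemma 4.4 completes the proof. □

### 4.2. Proof of Theorem 4.2

Fix $\lambda\in(0,1/(2d))^d$ for which Lemma 4.4 holds, so that $0\le f_m\le1$. Both systems have $1,f_0\in V_0$. The multiwavelet system has all $f_m\in V_0$.

**Coding the targets.** Let $(e_k)_{k\ge1}$ be the real orthonormal trigonometric basis on $[-1,2]^d$, ordered by increasing frequency. A *code* is a list of integers $(i;z_1,\dots,z_N)$ with $i,N\ge1$. Its *cost* is

$$\ell=i+\sum_{k=1}^N\big(1+\log_2(1+|z_k|)\big).$$

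It describes the function $P$ obtained by clipping $2^{-i}\sum_kz_ke_k$ to $[0,1]$. The Lipschitz constant of $P$ is at most $CN^22^\ell\le C8^\ell$. Since $\sum_{z\in\mathbb Z}(1+|z|)^{-3}<2$, the sum of $8^{-\ell}$ over all codes is below $1$. So at most $8^\ell$ codes have cost at most $\ell$.

Let $q\in\mathcal B^s(Q)$. Multiply its extension by a smooth cutoff that equals $1$ on $I^d$ and is supported in $(-1,2)^d$. By the Fourier description of $B^s_{2,\infty}$, the coefficients $\vartheta_k$ of the product satisfy $\sum_{k\ge N}\vartheta_k^2\le CN^{-2s/d}$ for all $N\ge1$.

For an integer $h\ge1$, take $N=2^h-1$ and $i=\lceil h(s/d+\frac12)\rceil$. Let $z_k$ be $2^i\vartheta_k$ rounded toward zero. Then

$$\|P-q\|_2^2\le N4^{-i}+C2^{-2hs/d}\le C2^{-2hs/d}.\tag{4.7}$$

For $0\le l<h$, the average of $|z_k|$ over $2^l\le k<2^{l+1}$ is at most $C2^{(h-l)(s/d+1/2)}$. By Jensen's inequality, the cost satisfies

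$$2^h\le\ell\le i+C\sum_{l<h}2^l(h-l)\le C2^h.\tag{4.8}$$

**Construction of the activation.** For each code, apply (4.4) with $m=0$ and $j=\lceil C_1\ell\rceil$, where $C_1$ is a large constant. By (d), this gives $g:I\to[-1,1]$ with

$$\|P-g\circ f_0\|_2\le C8^\ell2^{-\theta j}+C2^{-\theta j/2}\le2^{-\ell},\qquad\operatorname{Lip}(g)\le2^{C\ell}.\tag{4.9}$$

List these functions as $\psi_1,\psi_3,\dots$ in order of nondecreasing cost. Let $\psi_2,\psi_4,\dots$ be dense in the unit ball of $C(I)$, with $\operatorname{Lip}(\psi_{2k})\le k$.

Put $\Lambda_k=\max(1,\operatorname{Lip}\psi_k)$, $\beta_1=0$, and $\beta_{k+1}=\beta_k+\Lambda_k+2$. Following the storage idea of [16], define

$$\sigma(\beta_k+\Lambda_kz)=\psi_k(z),\qquad z\in I.$$

Interpolate linearly across the gaps, and extend by a constant to the left of $0$. Then $\sigma$ is $1$-Lipschitz, $|\sigma|\le1$, and $\sigma$ does not depend on $s$ or $Q$. If $f_m\in V_0$, then $\psi_k\circ f_m=\sigma(w^\top\Phi_J)$ for some $w$ with $\|w\|_1\le C\beta_{k+1}$.

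**Proof of (i).** A code of cost $\ell$ has index $k\le2\cdot8^\ell$, so $\beta_{k+1}\le2^{C\ell}$. By (4.7)–(4.9), one neuron approximates $q$ within $C2^{-hs/d}$ whenever $\log B\ge C2^h$. This is the upper bound.

For the lower bound, take any bounded Lipschitz activation and fix $M,J,K$. A network depends on its parameters in a Lipschitz way, with a constant independent of $B$. For $\epsilon\le1\le B$, the class therefore has a uniform $\epsilon$-net of size

$$(CB/\epsilon)^D,\tag{4.10}$$

where $D$ is the number of parameters. The standard construction with disjoint bumps gives $\exp(c\epsilon^{-d/s})$ elements of $\mathcal B^s(Q)$ at mutual distances above $4\epsilon$, for small $\epsilon$. Approximation within $\epsilon$ thus forces $c\epsilon^{-d/s}\le D\log(CB/\epsilon)$. This fails for $\epsilon=c'(\log B)^{-s/d}$ when $c'$ is small and $B$ is large.

**Proof of (ii) and (iii).** Write $\mathcal H_n=\mathcal H(M,J,K,B_n)$, $\mathcal E(g)=\|g-q\|^2_{L^2(\mu)}$, and $\tau_n=\log(nB_n)/n$.

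**Lemma 4.6.** *Under Assumptions 1, 2, and 4, almost surely for all large $n$,*

$$\mathcal E(q_n^*)\le3\inf_{g\in\mathcal H_n}\mathcal E(g)+C(\tau_n+\varepsilon_n^2).$$

*Proof.* Let $\mathbb P_n$ denote the sample mean, and put $\ell_g=(g(X)-Y)^2-(q(X)-Y)^2$. The classes are uniformly bounded, so $|\ell_g|\le C|g-q|(X)$. Also $\mathbb E[W\mid X,Y]=1$ and $W\le1/p_0$.

Each of the variables $\zeta=W\ell_g$ and $\zeta=(g-q)^2(X)$ is therefore bounded, with mean $\mathcal E(g)$ and second moment at most $C\mathcal E(g)$. Bernstein's inequality gives

$$\mathbb P\big(|\mathbb P_n\zeta-\mathcal E(g)|>\tfrac14\mathcal E(g)+x\big)\le2e^{-cnx}.$$

Apply this on a $1/n$-net, using (4.10) and the Borel–Cantelli lemma. Almost surely for large $n$, both deviations are at most $\frac14\mathcal E(g)+C\tau_n$ for all $g\in\mathcal H_n$. The Cauchy–Schwarz inequality then gives

$$|\mathbb P_n(\widehat W-W)\ell_g|\le C\varepsilon_n\big(\mathbb P_n(g-q)^2\big)^{1/2}\le\tfrac14\mathcal E(g)+C(\tau_n+\varepsilon_n^2).$$

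Hence $|\mathbb P_n\widehat W\ell_g-\mathcal E(g)|\le\frac12\mathcal E(g)+C(\tau_n+\varepsilon_n^2)$. Since $Z=Y$ when $A=0$, the function $\tilde q_n$ minimizes $\mathbb P_n\widehat W\ell_g$. The bound follows for $\tilde q_n$, and clipping does not increase the error. □

Lemma 4.6 and (4.1) give (4.2). For consistency, it remains to check that the infimum tends to zero.

By (i), single neurons approximate every smooth, and hence every measurable, $q:I^d\to[0,1]$ in $L^2(I^d)$. The approximants are uniformly bounded, so they also converge in $L^2(\mu)$ when $\mu$ is absolutely continuous.

In case (iii), Theorem 4.1(ii) shows that the networks $\sum_m2\psi_{2k_m}\circ f_m$ approximate every continuous $q:I^d\to[0,1]$ uniformly. These functions in turn approximate every regression function in $L^2(\mu)$, for any $\mu$.

In both cases, convergence in mean follows by dominated convergence. □

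### 4.3. Proof of Theorem 4.3

The next lemma says that a neuron can oscillate in only one direction at almost every point. Its last step is a form of Tartar's localization principle [22]. Its first step uses refinability, which general Lipschitz inner functions lack.

**Lemma 4.7.** *Suppose the scaling functions are absolutely continuous. Let $f_n\in V_J$, let $g_n$ be continuous with $|g_n|\le1$, and let $\xi,\xi'\in\mathbb R^d$ be linearly independent. Suppose that, along a subsequence,*

$$e^{-in\xi\cdot x}g_n(f_n(x))\to\Gamma,\qquad e^{-in\xi'\cdot x}g_n(f_n(x))\to\Gamma'$$

*in the weak-star topology of $L^\infty(I^d)$. Then $\Gamma\Gamma'=0$ almost everywhere.*

*Proof.* The space $V_0$ is a finite-dimensional subspace of $W^{1,1}(I^d)$. Its gradients of $L^1$ norm one form a compact, hence uniformly integrable, set. So there is $c_*>0$ with $|\{\nabla f\ne0\}|\ge c_*$ for every nonconstant $f\in V_0$.

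On a dyadic cube $D$ of side at most $2^{-J}$, every $f\in V_J$ is a rescaled element of $V_0$. Therefore

$$f\text{ is constant on }D\quad\text{or}\quad|D\cap\{\nabla f\ne0\}|\ge c_*|D|.\tag{4.11}$$

Suppose that $E=\{\Gamma\Gamma'\ne0\}$ has positive measure. By the density theorem, some such cube satisfies $|D\setminus E|<c_*|D|$. If $f_n$ were constant on $D$ infinitely often, the Riemann–Lebesgue lemma would give $\Gamma=0$ on $D$, which is impossible.

We may thus define $v_n=\nabla f_n/\|\nabla f_n\|_{L^1(D)}$. By finite dimensionality, a further subsequence converges in $L^1(D)$ to $v=\nabla f$, where $f\in V_J$ is nonconstant on $D$.

The field $g_n(f_n)v_n$ is a weak gradient, by the chain rule for a primitive of $g_n$. For all indices $a,b$ and all test functions $\zeta$ supported inside $D$, it follows that

$$\int_Dg_n(f_n)\,(v_{n,a}\partial_b\zeta-v_{n,b}\partial_a\zeta)=0.$$

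Take $\zeta=n^{-1}\chi e^{-in\xi\cdot x}$ with a fixed test function $\chi$, and let $n\to\infty$. This gives $\int_D\chi\,\Gamma\,(v_a\xi_b-v_b\xi_a)=0$.

So $v$ is a multiple of $\xi$ almost everywhere on $D\cap E$. By the same argument it is a multiple of $\xi'$ there. Hence $v=0$ almost everywhere on $D\cap E$, which contradicts (4.11). □

**Proof of (i).** For $1\le k\le N$, let $\xi_k=2\pi(4^k,1,0,\dots,0)$. These vectors are pairwise linearly independent. Put $\Pi_n(x)=\sum_{k=1}^N\cos(n\xi_k\cdot x)$.

For any $f_n,g_n$ as in Lemma 4.7, the $N$ associated weak-star limits exist along a subsequence. They are bounded by $1$, and at almost every point at most one is nonzero. Consequently,

$$\limsup_{n\to\infty}\ \sup_{f\in V_J,\ |g|\le1}\Big|\int_{I^d}\Pi_n\,g(f)\Big|\le1.\tag{4.12}$$

We have $\int\Pi_n=0$ and $\|\Pi_n\|_2^2=N/2$. A signed sum of four powers of $4$ vanishes only if the terms cancel in pairs. Thus $\|\Pi_n\|_4^4\le3\|\Pi_n\|_2^4$, and Hölder's inequality gives $\|\Pi_n\|_1\ge\|\Pi_n\|_2/\sqrt3$.

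Put $\bar q=\frac14+\frac12\mathbf 1_{\{\Pi_n>0\}}$, so that $\int\bar q\,\Pi_n=\frac14\|\Pi_n\|_1$. For large $n$, (4.12) shows that every $F=c+\sum_mg_m\circ f_m$ in (4.3) satisfies

$$\|\bar q-F\|_2\ge\frac{\int(\bar q-F)\Pi_n}{\|\Pi_n\|_2}\ge\frac1{4\sqrt3}-2MK\sqrt{\frac2N}.$$

Choose $N$ so that the right side is at least $1/7$, and then choose $n$. Any smooth $q:I^d\to[\frac14,\frac34]$ within $1/56$ of $\bar q$ in $L^2$ satisfies (4.3).

Suppose that fixed $f_1,\dots,f_M\in V_J$ represented all continuous functions. The open mapping theorem would give a common bound on the outer functions needed for the unit ball of $C(I^d)$, contradicting (4.3).

For the estimator, apply (4.3) with the bound $K\|\sigma\|_\infty$. Since $\tilde q_n$ is uniformly bounded and $\frac14\le q\le\frac34$, we have $|q_n^*-q|\ge\min(\frac14,|\tilde q_n-q|)\ge c|\tilde q_n-q|$ when $K\ge1$. So $q_n^*$ is not consistent. If $K<1$, clipping already excludes constant targets above $K$.

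**Proof of (ii).** If $M=1$, let $\mathcal R$ consist of all $g\circ f$ with $g$ continuous and $f\in V_0$. In the piecewise polynomial case, let $\mathcal R$ consist of sums of $M$ such terms in which the $f$ are polynomials. Their degree is bounded by that of the pieces of $V_0$.

We claim that some $\chi\in C_c^\infty((0,1)^d)$ has positive $L^2$ distance from $\mathcal R$. For $M=1$, clipping $g$ to $[0,1]$ can only improve the approximation of the function in (i). So $\mathcal R$ is not dense, and the claim follows.

In the polynomial case we use the classical elimination argument for smooth superpositions; see [23]. Choose $\ell$ with $\binom{\ell+d}d>M(\ell+1)$. For $|\alpha|\le\ell$ and smooth $g_m$, the derivative $\partial^\alpha(g_m\circ f_m)$ is a combination of $g_m^{(k)}\circ f_m$, $0\le k\le\ell$, with polynomial coefficients. By Cramer's rule, some nonzero operator $\sum_{|\alpha|\le\ell}p_\alpha(x)\partial^\alpha$ annihilates all these superpositions, where the $p_\alpha$ are polynomials of bounded degree. For continuous $g_m$ it does so in the sense of distributions.

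These operators lie in a fixed finite-dimensional space. By compactness of its unit sphere, every element of the closure of $\mathcal R$ is annihilated by a nonzero operator from that space. Choose $\chi$ to agree with the monomials $x^\alpha$, $|\alpha|\le\ell$, on disjoint balls, one for each $\alpha$. An operator from that space annihilating $\chi$ annihilates all these monomials, and so is zero. This proves the claim.

Choose $J_0$ so that, on each dyadic cube of level $l=J+J_0$, every network is a rescaled element of $\mathcal R$. For small $c>0$, independent of $l$, the function

$$q(x)=\tfrac12+c\,2^{-ls}\sum_{k\in\{0,\dots,2^l-1\}^d}\chi(2^lx-k)$$

belongs to $\mathcal B^s(Q)$. The set $\mathcal R$ is invariant under scalar multiplication and addition of constants. Summing over the cubes shows that every network is at distance at least $c\,2^{-ls}\operatorname{dist}(\chi,\mathcal R)$ from $q$. □

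## 5. Illustration

**5.1. Design.** For $d=2$, one may take $t=1-2^{-56}$ and $J=0$. The feature vector has the nine coordinates $\phi_t(x_1+k)\phi_t(x_2+l)$, $0\le k,l\le2$. The estimator of Theorem 4.2(ii) then has twelve real parameters at every sample size.

**5.2. Results and discussion.** The risk bound stated in [7] is at best of order $n^{-2s/(4s+d)}$. The first term in (4.2) is the minimax rate for uncensored data [10, Ch. 3]. We do not prove a rate for the second term, which depends only on the estimator of $p$. Table 1 summarizes the consistency results.

TABLE 1. Consistency for every regression function under Assumptions 1–4.

| Wavelet system | Activation | Neurons | Conclusion |
|---|---|---|---|
| $\phi_t$, or the multiwavelets of Theorem 4.1 | Section 4.2 | $1$ | holds for absolutely continuous designs |
| Multiwavelets of Theorem 4.1 | Section 4.2 | $2d+1$ | holds for all designs |
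| Absolutely continuous | any bounded continuous | any fixed number | fails for uniform design |

The example is not a practical algorithm, and we report no simulation. Its activation is artificial and not monotone, and the bound on its inner weights is exponential in $n^{d/(2s+d)}$. By Theorem 4.2(i), weights of this size are necessary for any class with fixed $M,J,K$ and a bounded Lipschitz activation to approximate $\mathcal B^s(Q)$ with minimax accuracy.

## 6. Conclusion

The width and resolution of a WNN need not grow. For suitable continuous orthonormal wavelets and one bounded Lipschitz activation, a single neuron approximates Besov balls at the best order that its weight bound permits. With bounded outer weights, this is possible at every Hölder exponent below one and impossible under absolute continuity. For absolutely continuous wavelets with one neuron, and for spline wavelets with dyadic knots at any fixed width, the term $2^{-2Js}$ in [7] cannot be improved.

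Three questions are left open: (i) whether Theorem 4.3(ii) holds for all absolutely continuous wavelets and every fixed $M\ge2$; (ii) whether one continuous scaling function can serve in all dimensions; (iii) which rates are attainable at fixed size under singular designs.
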